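# The Degree Needed to Certify Affine Invariance in Continuous-Domain Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group convolutional neural network becomes affine invariant when its last feature map is integrated over the affine group $G_2=\mathbb R^2\rtimes\mathrm{GL}_2(\mathbb R)$. Mohaddes and Lederer study such networks on images that agree, up to an error $\epsilon$, after an affine map. This paper determines when the converse holds for networks with polynomial activations. For bounded $L$-Lipschitz images on the unit disc, the least degree at which equal outputs force $\epsilon$-affine invariance is, up to absolute constants,
$$\frac1\epsilon\Big(1+\frac{\log L}{\log(1/\epsilon)}\Big).$$
The lower bound holds for every depth, width and choice of kernels. The upper bound has two ingredients. First, for every image, the non-compact part of $G_2$ costs at most $14$ degrees. Second, we prove a quantitative Kronecker theorem whose bound does not depend on the number of frequencies.

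## 1 Introduction

Convolutional neural networks respond to a shifted image with shifted features. Group convolutional neural networks (G-CNNs) obtain the same behavior for larger groups [2], including affine groups [3, 4]. A final pooling step makes the output invariant. Pooling also discards information, so it may identify images that no element of the group relates.

Mohaddes and Lederer [1] ask whether one picture is close to an affine transform of another. They lift both pictures to $G_2$, convolve, and integrate against the Haar measure. Their main theorem states that $\epsilon$-affine invariant inputs have outputs within a constant multiple of $\epsilon$. They also propose comparing two signals under every kernel, and they state a converse for the convolutional layer, before pooling.

We ask how far a converse survives the pooling. The network analyzed in [1] is linear in the image. We allow any number of layers and channels, with polynomial activations, and measure a network by its degree in the image. Theorem 1 gives the degree that is necessary and sufficient, jointly in the accuracy and the resolution. Theorems 2, 3 and 4 treat the pooling layer, the remaining rotation, and the extremal images.

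Earlier work on this question falls into three groups.

The first concerns compact groups. Third-order correlations determine signals with nonsingular Fourier coefficients [5], and they have been used as pooling layers [6]. Without such a hypothesis, a trigonometric polynomial of degree $N$ can require correlations of order $2N-1$, and this order suffices; see Bandeira, Niles-Weed and Rigollet [7]. For rotations alone, truncating an image and applying this bound gives degree $O(L/\epsilon)$. Degree bounds for point clouds appear in [8].

The second concerns rigid motions. Pebody, Radcliffe and Scott [9] reconstruct finite planar sets from their subsets of bounded size. Balanov, Bendory and Edidin [10] recover rotational moments of order $D$ from rigid-motion correlations of order up to $D+2$. Their result is the closest predecessor of Theorem 2, and the idea of spending extra points to fix a frame comes from this line of work.

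The third concerns affine maps. Classical moment invariants [11] use degrees that grow with the order of the moments. Whitening reduces affine classes to orthogonal ones, as in [12], but it is not a polynomial operation on the image. We know of no earlier sharp degree bound for $\epsilon$-separation of Lipschitz images, even under rotations alone.

The contributions of this paper are the following.

1. We construct images that are far apart under every affine map but receive equal outputs from all networks below the stated degree.
2. We prove that this lower bound is sharp up to a constant factor, for all $L\ge1$ and all small $\epsilon$.
3. We show that pooling over $G_2$ and pooling a normalized image over $\mathrm O(2)$ have the same separating power, up to $14$ degrees. No genericity is assumed.

In particular, no finite degree separates all affine classes, and the rotations inside $G_2$ are the only reason.

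### 1.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in the proof of Theorem 5. We write $\mathbb B$ for the closed unit disc and $R_\theta$ for the rotation by $\theta$.

**Definition 1 (Affine group).** The group $G_2$ consists of the maps $g=[x,A]:y\mapsto x+Ay$ with $x\in\mathbb R^2$ and $A\in\mathrm{GL}_2(\mathbb R)$. Its left Haar measure is $d\mu=|\det A|^{-3}\,dx\,dA$.

**Definition 2 (Images).** An image is a real function $f\in C_c^\infty(\mathbb R^2)$. For $L\ge1$, the class $\mathcal F_L$ consists of the images supported in $\mathbb B$ with $|f|\le1$ and $|\nabla f|\le L$.

The number $L$ plays the role of the number of pixels across the picture. The next notion is taken from [1].

**Definition 3 ($\epsilon$-affine invariance).** Two images $f_1,f_2$ are $\epsilon$-affine invariant if some $g\in G_2$ satisfies $\|f_1-f_2\circ g\|_1<\epsilon$ or $\|f_1-f_2\circ g\|_\infty<\epsilon$.

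We use John's theorem in the following form [13, 14]. Let $K\subset\mathbb R^2$ be compact and not contained in a line.

- There is a unique ellipse $E(K)$ of least area containing $K$.
- Shrinking $E(K)$ by the factor $1/2$ about its center gives a subset of the convex hull of $K$.
- There is a set $K'\subset K$ of at most five points with $E(K')=E(K)$.

Uniqueness implies that $E(gK)=gE(K)$ and that $E(K)$ depends continuously on $K$.

**Definition 4 (Normalization).** A normalization of an image $f\ne0$ is an image $u=f\circ g$ with $g\mathbb B=E(\operatorname{supp}f)$. It is supported in $\mathbb B$ and is unique up to $\mathrm O(2)$.

**Definition 5 (Harmonics and circular correlations).** In polar coordinates we write $u=\sum_{s\in\mathbb Z}u_s(r)e^{is\theta}$ and call $u_s$ the harmonics of $u$. The circular correlation of order $m$ is
$$M_u(z_1,\dots,z_m)=\int_{\mathrm O(2)}u(Rz_1)\cdots u(Rz_m)\,dR,$$
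where $dR$ is the Haar probability measure.

**Definition 6 (Multiplicative phases).** Let $S=-S\subset\mathbb Z$ contain $0$. A map $\phi$ from $S$ to the unit circle is $D$-multiplicative if $\phi(s_1)\cdots\phi(s_m)=1$ whenever $m\le D$, $s_i\in S$ and $s_1+\dots+s_m=0$.

**Example 1.** A rotation gives the phases $\phi(s)=e^{is\theta}$, which are $D$-multiplicative for every $D$. On $S=\{0,\pm1,\pm Q\}$ with $Q\ge2$, the phases $\phi(0)=\phi(\pm1)=1$ and $\phi(\pm Q)=-1$ are $Q$-multiplicative but come from no rotation. Two-frequency examples of this kind are well known; see [7].

### 1.2 Network architecture

**Definition 7 (Lifting layer).** For a compactly supported distribution $k$ on $\mathbb R^2$, the lift of $f$ is
$$(\mathcal K_kf)(g)=\int k(y)f(gy)\,dy .$$

**Definition 8 (Group convolution layer).** For $k\in C_c(G_2)$, a feature map $F$ is sent to
$$(F*k)(h)=\int_{G_2}F(g)k(h^{-1}g)\,d\mu(g)=\int_{G_2}F(hg)k(g)\,d\mu(g).$$

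**Definition 9 (Polynomial G-CNN).** A network starts from finitely many lifts. It applies finitely many group convolutions and pointwise polynomial maps of the channels, ending in one feature map $F$. Its output is
$$\Sigma f=\int_{G_2}F\,d\mu,$$
and this integral must converge absolutely for every image.

By induction on the layers, there are compactly supported distributions $W_m$ on $(\mathbb R^2)^m$ such that
$$F(g)=\sum_{m=0}^{D}\big\langle W_m,(f\circ g)^{\otimes m}\big\rangle. \tag{1}$$
The least possible $D$ is the *degree* of the network. Left invariance of $\mu$ gives $\Sigma(f\circ g)=\Sigma f$.

We write $f_1\equiv_Df_2$ if $\Sigma f_1=\Sigma f_2$ for every network of degree at most $D$. In that case no classifier placed after the pooling, polynomial or not, can distinguish the two images from these outputs.

## 2 Main Result

### 2.1 Problem Statement

We seek the least $D$ for which $f_1\equiv_Df_2$ implies $\epsilon$-affine invariance. Put
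$$D^*(L,\epsilon)=\frac1\epsilon\Big(1+\frac{\log L}{\log(1/\epsilon)}\Big).$$

**Theorem 1 (Degree needed to certify affine invariance).** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $L\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) There are $f_1,f_2\in\mathcal F_L$ that are not $\epsilon$-affine invariant, although $f_1\equiv_Df_2$ for every $D\le cD^*(L,\epsilon)$.*

*(b) Let $f_1\in\mathcal F_L$ and let $f_2$ be any image. If $f_1\equiv_Df_2$ for some $D\ge CD^*(L,\epsilon)$, then $\|f_1-f_2\circ g\|_1<\epsilon$ for some $g\in G_2$.*

*Proof.* Part (a) follows from Theorem 4. For part (b), Theorem 2 shows that the normalized images differ only by multiplicative phases, and Theorem 3 approximates these phases by a rotation. The parameters are chosen at the start of the Appendix. ∎

The remaining theorems are also proved in the Appendix. The first describes what the pooling layer retains.

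**Theorem 2 (Separation in the pooling layer).** *If $f_1\ne0$ and $f_1\equiv_{14}f_2$, then $f_2\neq0$. For nonzero images $f_1,f_2$ with normalizations $u_1,u_2$, the following hold.*

*(a) If $f_1\equiv_{D+14}f_2$, then $M_{u_1}=M_{u_2}$ in all orders up to $D$.*

*(b) If $M_{u_1}=M_{u_2}$ in all orders up to $D$, then $f_1\equiv_Df_2$.*

*(c) Let $D\ge2$, $f_1\equiv_{2D+14}f_2$ and $S=\{0\}\cup\{s:u_{1,s}\not\equiv0\}$. After possibly reflecting $u_2$, there is a $D$-multiplicative $\phi$ on $S$ with $u_{2,s}=\phi(s)u_{1,s}$ for $s\in S$ and $u_{2,s}=0$ for $s\notin S$.*

**Example 2 (Typical images).** Suppose that no harmonic of $u_1$ vanishes identically and that $f_1\equiv_{20}f_2$. Part (c) with $D=3$ gives $\phi(s+1)=\phi(s)\phi(1)$ for all $s$. Hence $f_2$ is exactly an affine transform of $f_1$.

By Baire's theorem, a residual set of the images supported in $\mathbb B$ have support equal to $\mathbb B$ and no vanishing harmonic. Degree $20$ separates each of them from every inequivalent image. The growth in Theorem 1 is therefore a worst-case phenomenon.

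The next step is a quantitative form of Kronecker's approximation theorem. The usual forms [15, 16] deteriorate with the number of frequencies. Here $S$ may be any symmetric set of integers in $[-N,N]$.

**Theorem 3 (Multiplicative phases are nearly a rotation).** *Let $w\ge6$ and $N\ge1$ be integers, and put $\kappa=\lceil2\log N/\log w\rceil+8$. Let $\phi$ be $5\kappa w$-multiplicative on $S\subset[-N,N]$. For all weights $p_s\ge0$ there is $\theta\in\mathbb R$ with*
$$\sum_{s\in S}p_s\,|e^{is\theta}-\phi(s)|^2\le\frac3{w^2}\sum_{s\in S}p_s .$$

The proof needs a growth bound for sumsets. Bounds of this type follow from Macaulay's theorem on Hilbert functions, as observed by Eliahou and Mazumdar [17]. We give a direct proof, using the lexicographic representatives of Nathanson and Ruzsa [18].

The last step is the construction behind the lower bound.

**Theorem 4 (Indistinguishable images).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $Q\ge66$ and $m\ge2$ be integers, and let*
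$$(L,D)=(1,Q)\qquad\text{or}\qquad(L,D)=\big(Q^m,\lfloor mQ/66\rfloor\big).$$
*Then there are $f_1,f_2\in\mathcal F_L$ with $f_1\equiv_Df_2$ and*
$$\int_{\mathbb B}|f_1-f_2\circ g|\ge\frac{c_0}Q\qquad\text{for all }g\in G_2 .$$

### 2.2 Integral over $G_2$

The Haar measure has infinite mass near the singular matrices. Theorem 2(a) therefore requires a supply of networks whose pooling converges. We build them from Cayley's operator
$$\Omega=\partial_{y_1}\partial_{y_2'}-\partial_{y_2}\partial_{y_1'}$$
of classical invariant theory [19]. For $k,k'\in C_c^\infty(\mathbb R^2)$, define
$$T_jf(g)=\iint\Omega^j(k\otimes k')(y,y')\,f(gy)f(gy')\,dy\,dy'. \tag{2}$$
Expanding $\Omega^j$ writes $T_jf$ as a linear combination of $j+1$ products of two lifts. Its degree in $f$ is at most two, however large $j$ is.

**Theorem 5 (An integrable feature map).** *For every image $f$, every $j\ge2$ and every $0\le\sigma\le2j-3$,*
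$$\int_{G_2}(T_jf)^2\,|\det A|^{-\sigma}\,d\mu<\infty .$$
*If $f\neq0$, the kernels $k,k'$ can be chosen so that the integral is positive.*

Lifts with kernels $k_i\in C_c^\infty(\mathbb R^2)$ are bounded. Consequently
$$\Sigma f=\int_{G_2}(T_jf)^2\,(\mathcal K_{k_1}f)\cdots(\mathcal K_{k_n}f)\,d\mu \tag{3}$$
is a network of degree at most $n+4$. Our upper bounds use only these networks.

**Remark 1.** A network with $\ell$ quadratic activation layers has degree at most $2^\ell$. The product in (3) can be formed with $\log_2(n+4)+O(1)$ such layers. Thus the least number of quadratic layers that certifies $\epsilon$-affine invariance on $\mathcal F_L$ is $\log_2D^*(L,\epsilon)+O(1)$.

## 3 Conclusion

For polynomial networks, comparing pooled outputs under all kernels certifies $\epsilon$-affine invariance once the degree reaches the order of $D^*(L,\epsilon)$, and not before. Translations, scalings and stretches together cost a bounded degree. The unbounded part comes from the arithmetic of the angular frequencies.

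The result has three limits. It concerns exact equality of outputs and gives no modulus of stability for the converse. It does not cover non-polynomial activations before the pooling. Finally, the lower bound holds for both norms in Definition 3, but the matching upper bound is proved in $L^1$. The sharp degree for the supremum norm alone remains open.

## References

[1] A. Mohaddes, J. Lederer. Affine invariance in continuous-domain convolutional neural networks. arXiv:2311.09245.

[2] T. Cohen, M. Welling. Group equivariant convolutional networks. ICML, 2016.

[3] L. MacDonald, S. Ramasinghe, S. Lucey. Enabling equivariance for arbitrary Lie groups. CVPR, 2022.

[4] M. Mironenco, P. Forré. Lie group decompositions for equivariant neural networks. ICLR, 2024.

[5] R. Kakarala. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach. J. Math. Imaging Vision 44, 2012.

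[6] S. Sanborn, N. Miolane. A general framework for robust G-invariance in G-equivariant networks. NeurIPS, 2023.

[7] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn. 2, 2019.

[8] S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.

[9] L. Pebody, A. Radcliffe, A. Scott. Finite subsets of the plane are 18-reconstructible. SIAM J. Discrete Math. 16, 2003.

[10] A. Balanov, T. Bendory, D. Edidin. Orbit recovery under the rigid motions group. arXiv:2512.07405.

[11] J. Flusser, T. Suk. Pattern recognition by affine moment invariants. Pattern Recognition 26, 1993.

[12] C. Sonis, J. Bresch, G. Kutyniok. From affine transformations to orthogonal orbits: a Radon-CDT metric on affine classes. arXiv:2611.40043.

[13] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

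[14] K. Ball. Ellipsoids of maximal volume in convex bodies. Geom. Dedicata 41, 1992.

[15] S. Gonek, H. Montgomery. Kronecker's approximation theorem. Indag. Math. 27, 2016.

[16] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann. 296, 1993.

[17] S. Eliahou, E. Mazumdar. Iterated sumsets and Hilbert functions. J. Algebra 593, 2022.

[18] M. Nathanson, I. Ruzsa. Polynomial growth of sumsets in abelian semigroups. J. Théor. Nombres Bordeaux 14, 2002.

[19] P. Olver. *Classical Invariant Theory*. Cambridge University Press, 1999.

## 4 Appendix

We first deduce Theorem 1 from Theorems 2–4 and then prove the remaining theorems in order. The proof of Theorem 5 uses none of the others.

### Proof of Theorem 1

**(a)** Put $Q=\lfloor c_0/(\pi\epsilon)\rfloor$. For small $\epsilon_0$ we have $Q\ge66$ and $c/\epsilon\le Q\le1/\epsilon$. The pairs in Theorem 4 satisfy $\int_{\mathbb B}|f_1-f_2\circ g|\ge\pi\epsilon$ for all $g$. Both norms in Definition 3 are then at least $\epsilon$.

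Let $m=\lfloor\log L/\log Q\rfloor$, so that $D^*(L,\epsilon)\le(m+2)/\epsilon$. If $m\le1$, take the first pair of Theorem 4. If $m\ge2$, take the second, which lies in $\mathcal F_L$ because $Q^m\le L$. In both cases $D\ge cD^*(L,\epsilon)$.

**(b)** Put $w=\lceil14/\epsilon\rceil$ and $N=\lceil Lw\rceil$, and let $\kappa$ be as in Theorem 3. Then $10\kappa w+14\le CD^*(L,\epsilon)$. If $f_1=0$, then $f_2=0$ by Theorem 2. Otherwise, choose normalizations $u_i=f_i\circ g_i$ and $5\kappa w$-multiplicative phases $\phi$ as in Theorem 2(c).

Write $g_1=[x,A]$. Since $\operatorname{supp}f_1\subset\mathbb B$, minimality of the ellipse gives $|\det A|\le1$. The shrinking property in John's theorem gives $\|A\|\le2$. Hence $|u_1|\le1$ and $|\partial_\theta u_1|\le2L$. The weights $p_s=\|u_{1,s}(r)e^{is\theta}\|_2^2$ therefore satisfy
$$\sum_sp_s\le\pi,\qquad\sum_ss^2p_s\le4\pi L^2 .$$

Apply Theorem 3 to the frequencies with $|s|\le N$, and use $|e^{is\theta}-\phi(s)|\le2$ for the others. For some $\theta$,
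$$\|u_1\circ R_\theta-u_2\|_2^2\le\frac{3\pi}{w^2}+\frac{16\pi L^2}{N^2}\le\frac{19\pi}{w^2}.$$
Both functions are supported in $\mathbb B$. With $g=g_2R_{-\theta}g_1^{-1}$, the Cauchy–Schwarz inequality gives
$$\|f_1-f_2\circ g\|_1=|\det A|\,\|u_1\circ R_\theta-u_2\|_1\le\frac{\pi\sqrt{19}}w<\epsilon. \qquad∎$$

### Proof of Theorem 2

**(a)** We assume only that $f_1\ne0$ and $f_1\equiv_{D+14}f_2$, so the case $D=0$ also proves the opening assertion. Fix $j\ge5$. By Theorem 5, we can choose $k,k'$ such that
$$Z(f)=\int_{G_2}(T_jf)^2|\det A|^{-(2j-3)}\,d\mu$$
is finite for all images and positive for $f_1$.

*Step 1: weighted correlations.* The function
$$C_f(y_1,\dots,y_n)=\int_{G_2}T_jf(g)^2\,f(gy_1)\cdots f(gy_n)\,d\mu(g)$$
is bounded and continuous, by Theorem 5 with $\sigma=0$. The output (3) is its integral against $k_1\otimes\dots\otimes k_n$. These kernels are arbitrary, so $C_{f_1}=C_{f_2}$ everywhere for all $n\le D+10$.

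*Step 2: five points determine a frame.* For a non-collinear tuple $\mathbf y=(y_1,\dots,y_5)$, let $\alpha(\mathbf y)$ be the area of $E(\mathbf y)$. Let $g_{\mathbf y}$ be the affine map with positive definite linear part that sends $\mathbb B$ onto $E(\mathbf y)$. Put $\alpha=0$ on collinear tuples. Then $\alpha$ is continuous everywhere, since it is at most four times the area of the convex hull.

Fix $\mathbf z=(z_1,\dots,z_m)$ with $0\le m\le D$, and define
$$\Psi_{\mathbf z}(f)=\int\alpha(\mathbf y)^{2j-8}\prod_{i=1}^5f(y_i)^2\;M_{f\circ g_{\mathbf y}}(\mathbf z)\,d\mathbf y .$$
For the empty tuple the last factor is $1$, and $\Psi_\emptyset(f)>0$ exactly when $f\ne0$.

For $g=[x,A]$ we have $\alpha(g\mathbf y)=|\det A|\,\alpha(\mathbf y)$ and $gg_{\mathbf y}\in g_{g\mathbf y}\mathrm O(2)$. A change of variables gives
$$\Psi_{\mathbf z}(f\circ g)=|\det A|^{-(2j-3)}\,\Psi_{\mathbf z}(f).$$
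By Fubini's theorem,
$$\begin{aligned}
&\int\alpha(\mathbf y)^{2j-8}\int_{\mathrm O(2)}C_f(y_1,y_1,\dots,y_5,y_5,\,g_{\mathbf y}Rz_1,\dots,g_{\mathbf y}Rz_m)\,dR\,d\mathbf y\\
&\qquad=\int_{G_2}T_jf(g)^2\,\Psi_{\mathbf z}(f\circ g)\,d\mu(g)=Z(f)\,\Psi_{\mathbf z}(f).
\end{aligned}$$
The interchange is justified because the integral of the absolute value is at most $\|f\|_\infty^mZ(f)\Psi_\emptyset(f)$.

Step 1 now gives $Z(f_1)\Psi_{\mathbf z}(f_1)=Z(f_2)\Psi_{\mathbf z}(f_2)$. For the empty tuple the left side is positive, so $f_2\ne0$. Dividing by this case gives
$$\frac{\Psi_{\mathbf z}(f_1)}{\Psi_\emptyset(f_1)}=\frac{\Psi_{\mathbf z}(f_2)}{\Psi_\emptyset(f_2)}\qquad\text{for every }j\ge5. \tag{4}$$

*Step 3: concentration.* Let $f\ne0$ have support $K$ and normalization $u$. The ratio $\Psi_{\mathbf z}(f)/\Psi_\emptyset(f)$ is the mean of $M_{f\circ g_{\mathbf y}}(\mathbf z)$ under the probability density proportional to $\alpha^{2j-8}\prod_if(y_i)^2$.

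The measure $\prod_if(y_i)^2\,d\mathbf y$ has support $K^5$, and $\alpha$ is continuous. As $j\to\infty$, these probability measures therefore concentrate on the maximizers of $\alpha$ in $K^5$. By John's theorem, the maximum is the area of $E(K)$. By uniqueness, every maximizer has $E(\mathbf y)=E(K)$.

The bounded function $\mathbf y\mapsto M_{f\circ g_{\mathbf y}}(\mathbf z)$ is continuous near the maximizers and equals $M_u(\mathbf z)$ on them. So the ratio tends to $M_u(\mathbf z)$, and (4) proves (a).

**(b)** By invariance,
$$\Sigma f_i=\Sigma u_i=\int_{\mathrm O(2)}\Sigma(u_i\circ R)\,dR.$$
The $L^1(\mu)$ norm of the last feature map does not depend on $R$, so we may average over $R$ before pooling. In (1), this replaces $(u_i\circ g)^{\otimes m}$ by the function $M_{u_i}(gy_1,\dots,gy_m)$. That function is the same for $i=1,2$.

**(c)** Let $V_u$ be defined like $M_u$, with $\mathrm{SO}(2)$ in place of $\mathrm O(2)$. Let $u'$ be a mirror image of $u$. Then $2M_u=V_u+V_{u'}$, and
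$$V_u(\mathbf z)V_u(\mathbf z')=\frac1{2\pi}\int_0^{2\pi}V_u(\mathbf z,R_\theta\mathbf z')\,d\theta .$$
Consequently, for tuples of length at most $D$, the correlations $M_u$ of order at most $2D$ determine
$$V_u(\mathbf z)V_u(\mathbf z')+V_{u'}(\mathbf z)V_{u'}(\mathbf z').$$
Together with $V_u+V_{u'}$, this determines the products $(V_u-V_{u'})(\mathbf z)\,(V_u-V_{u'})(\mathbf z')$. It therefore determines $V_u-V_{u'}$ up to one global sign. By (a), after possibly reflecting $u_2$, we have $V_{u_1}=V_{u_2}$ in all orders up to $D$.

The angular Fourier coefficients of $V_u$ are the products $u_{s_1}(r_1)\cdots u_{s_m}(r_m)$ with $\sum_i s_i=0$. Order one gives $u_{2,0}=u_{1,0}$, and we set $\phi(0)=1$. Order two gives
$$u_{2,s}(r)\overline{u_{2,s}(r')}=u_{1,s}(r)\overline{u_{1,s}(r')}.$$
Hence $u_{2,s}=\phi(s)u_{1,s}$ with $|\phi(s)|=1$ for $s\in S$, and $u_{2,s}=0$ for $s\notin S$.

Finally, take a relation of length at most $D$ in $S$. Delete its zero terms and choose radii with $u_{1,s_i}(r_i)\ne0$. Comparing the two products gives $\prod_i\phi(s_i)=1$. ∎

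### Proof of Theorem 3

Let $S_j$ be the set of sums of $j$ elements of $S$, and put $h_j=|S_j|\le2jN+1$. The sets $S_j$ increase with $j$ because $0\in S$.

*Step 1: slow growth.* We claim that
$$h_{j+1}\le(1+1/w)\,h_j\qquad\text{for }2\kappa w\le j<3\kappa w. \tag{5}$$

For each $n\in S_j$, choose the lexicographically least $x\in\mathbb Z_{\ge0}^S$ with $\sum_sx_s=j$ and $\sum_ssx_s=n$. Let $\mathcal M_j$ be the set of chosen vectors, so that $|\mathcal M_j|=h_j$.

If $x$ is chosen and $0\le y\le x$ coordinatewise, then $y$ is chosen too. Otherwise a smaller representative $y'$ of $y$ would give a smaller representative $x-y+y'$ of $x$.

Counting the vectors below $y\in\mathcal M_j$, for $j\le3\kappa w$, we obtain
$$\prod_s(1+y_s)\le\sum_{i\le j}h_i\le(j+1)(2jN+1)\le28\kappa^2w^2N\le w^\kappa .$$
The last step uses $w^{\kappa/2}\ge Nw^4\ge28Nw^2$ and $w^{\kappa/2}\ge2^\kappa\ge\kappa^2$.

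Concavity and monotonicity of the logarithm give $\min(t,w)\le w\log(1+t)/\log(1+w)$ for $t\ge0$. Hence $\sum_s\min(y_s,w)\le\kappa w$. In particular, at most $\kappa$ coordinates satisfy $y_s\ge w$, and
$$X(y):=\sum_s(y_s-w)_+\ge j-\kappa w .$$

Now let $j$ be as in (5), and let $e_s$ denote the coordinate vectors. Each $x\in\mathcal M_{j+1}$ distributes one unit of mass by sending $(x_s-w)_+/X(x)$ to $x-e_s$. A vector $y\in\mathcal M_j$ receives mass only from vectors $y+e_s$ with $y_s\ge w$, and these satisfy $X(y+e_s)=X(y)+1$. So $y$ receives at most
$$\sum_{s:\,y_s\ge w}\frac{y_s-w+1}{X(y)+1}\le\frac{X(y)+\kappa}{X(y)+1}\le1+\frac1w,$$
since $X(y)\ge\kappa w$. Summing over $y$ proves (5). With $r=2\kappa w$, it follows that $h_{r+w}\le3h_r$.

*Step 2: a probability density on rotations.* For $n=s_1+\dots+s_{r+w}\in S_{r+w}$, put $\phi(n)=\prod_i\phi(s_i)$. We have $\phi(-s)=\overline{\phi(s)}$ and $2(r+w)+1\le5\kappa w$. So this extension is well defined, and
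$$\phi(n+s)=\phi(n)\phi(s)\qquad\text{whenever }s\in S\text{ and }n,\,n+s\in S_{r+w}.$$

Let $\ell(n)$ be the least $j$ with $n\in S_j$, or $\infty$ if there is none. Define
$$\psi(n)=\min\Big\{1,\frac{(r+w-\ell(n))_+}w\Big\},\qquad P(\theta)=\sum_{n\in S_{r+w}}\psi(n)\phi(n)e^{-in\theta}.$$
Use the normalized measure on the circle. Since $\psi=1$ on $S_r$, we have $\|P\|_2^2\ge h_r$.

Let $s\in S$. If $\psi(n)$ or $\psi(n+s)$ is nonzero, then both $n$ and $n+s$ lie in $S_{r+w}$, and $|\psi(n+s)-\psi(n)|\le1/w$. Parseval's identity gives
$$\big\|(e^{is\theta}-\phi(s))P\big\|_2^2=\sum_n|\psi(n+s)-\psi(n)|^2\le\frac{h_{r+w}}{w^2}\le\frac3{w^2}\|P\|_2^2 .$$
Multiply by $p_s$ and sum over $s$. The asserted inequality then holds on average under the density $|P|^2/\|P\|_2^2$, so it holds for some $\theta$. ∎

### Proof of Theorem 4

The images consist of concentric rings carrying different angular frequencies, placed on a fixed radial background. The first lemma chooses the frequencies and phases. The second shows that the background reduces the affine distance to the orthogonal distance. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$.

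**Lemma 6.** *Let $Q\ge66$ and $m\ge2$ be integers, and put $D=\lfloor mQ/66\rfloor$. There are integers $s_0,\dots,s_m\in[1,Q^m]$ and reals $t_0,\dots,t_m$ such that:*

*(i) no nonzero $v\in\mathbb Z^{m+1}$ with $\|v\|_1\le D$ satisfies $v\cdot s=0$;*

*(ii) for every real $\vartheta$, we have $\sum_j\|t_j-s_j\vartheta\|_{\mathbb T}\ge(m+1)/(128Q)$.*

*Proof.* Put $s_0=1$ and draw $s'=(s_1,\dots,s_m)$ uniformly from $\{1,\dots,Q^m\}^m$. A failure of (i) gives $v'\in\mathbb Z^m$ with $1\le\|v'\|_1\le D$ and $|v'\cdot s'|\le D$.

If $\|v'\|_1=n$, some coordinate of $v'$ has modulus at least $n/m$. Conditioning on the other coordinates of $s'$ bounds the probability of $|v'\cdot s'|\le D$ by $3Dm/(nQ^m)$. The number of such $v'$ is at most
$$2^m\binom{n+m-1}{m-1}\le2^{m+1}n\binom{n+m-2}{m-2}.$$
Summing over $n\le D$, the probability that (i) fails is at most
$$\frac{6Dm\,2^m}{Q^m}\binom{D+m-1}{m-1}=\frac{6m^2\,2^m}{Q^m}\binom{D+m-1}m\le\Big(\frac{12e(D+m)}{mQ}\Big)^m\le\Big(\frac{12e}{33}\Big)^m<1 .$$
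Here we used $6m^2\le6^m$ and $D+m\le mQ/33$.

Fix $s$ satisfying (i), and draw $t$ uniformly from $[0,1]^{m+1}$. For a fixed $\vartheta$, the volume of an $\ell^1$ ball shows that the sum in (ii) is below $(m+1)/(64Q)$ with probability at most $(e/(32Q))^{m+1}$.

Take $64Q^{m+1}$ equally spaced values of $\vartheta$ modulo $1$. Since $64(e/32)^{m+1}<1$, some $t$ avoids all the corresponding events. Moving an arbitrary $\vartheta$ to the nearest of these values changes each term by at most $1/(128Q)$. This proves (ii). ∎

Fix smooth radial functions $\chi,\beta$ with values in $[0,1]$, as follows. The function $\chi$ equals $1$ for $|y|\le1/2$, decreases strictly for $1/2\le|y|\le1$, and vanishes for $|y|\ge1$. The function $\beta$ equals $1$ for $|y|\le1/3$ and vanishes for $|y|\ge1/2$.

**Lemma 7.** *There are absolute constants $\eta,c_1\in(0,1]$ with the following property. Let $\lambda\ge1$, and let $q_1,q_2$ be images supported in $1/2\le|y|\le1$ with $|q_i|\le1$ and $|\nabla q_i|\le\lambda$. Put*
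$$u_i(y)=\chi(y)+\eta\big(\beta(y)\cos(\lambda|y|^2)+q_i(y)\big). \tag{6}$$
*Then for every $g\in G_2$,*
$$\int_{\mathbb B}|u_1-u_2\circ g|\ge c_1\min_{R\in\mathrm O(2)}\|q_1-q_2\circ R\|_1 .$$

*Proof.* Call the left side $J$. The minimum on the right is at most $2\pi$, so it suffices to treat $J$ below a small absolute constant.

For $g=[x,A]$, put $\tau=\|A^\top A-I\|+|x|$. The orthogonal factor $R$ in the polar decomposition of $A$ satisfies $|gy-Ry|\le\tau$ on $\mathbb B$.

*Step 1: coarse alignment.* There is $\eta\in(0,1]$ such that $\int_{\mathbb B}|\chi-\chi\circ g|\le8\eta$ implies $\tau\le1/12$.

Otherwise there is a sequence $g_n$ with $\tau>1/12$ and $\chi\circ g_n\to\chi$ almost everywhere on $\mathbb B$. Strict monotonicity gives $|g_ny|^2\to|y|^2$ for almost every $y$ with $1/2<|y|<1$. Quadratic polynomials that converge on a set of positive measure have convergent coefficients. Hence $\tau\to0$, a contradiction.

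Fix this $\eta$. If $J\le\eta$, then $\int_{\mathbb B}|\chi-\chi\circ g|\le J+2\pi\eta\le8\eta$. So we may assume $\tau\le1/12$.

*Step 2: a sublevel estimate.* Let $U=\{|y|\le1/4\}$. For a real polynomial $P$ of degree at most two, put $\nu=\|\nabla^2P\|+|\nabla P(0)|$. We claim that, for an absolute $c_2\in(0,1)$,
$$|\sin P|\ge c_2\min(1,\nu)\quad\text{on at least two thirds of }U. \tag{7}$$

Assume $\nu>0$. There is a unit vector $\xi$ for which $\partial_\xi P=a\cdot y+b$ satisfies $|a|+|b|\ge\nu/2$. For a small absolute $c_3$, the set where $|\partial_\xi P|<c_3\nu$ covers at most one sixth of $U$. Indeed, it lies in a strip of width $8c_3$ if $|a|\ge\nu/4$, and it misses $U$ otherwise.

On each chord of $U$ parallel to $\xi$, the complement of this set consists of at most two intervals. On each interval, $P$ is monotone and $c_3\nu\le|\partial_\xi P|\le\nu$.

Put $\delta=c_2\min(1,\nu)$. The range of $P$ on such an interval meets at most $\nu+2$ components of $\{|\sin|<\delta\}$, each of length at most $\pi\delta$. Their preimage has length at most
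$$\frac{(\nu+2)\pi\delta}{c_3\nu}\le\frac{3\pi c_2}{c_3}.$$
Integrating over the chords proves (7) when $c_2$ is small.

*Step 3: fine alignment.* For $y\in U$ we have $|gy|\le1/3$. Therefore
$$|u_1(y)-u_2(gy)|=2\eta\,|\sin P_+(y)|\,|\sin P_-(y)|,\qquad P_\pm(y)=\tfrac\lambda2\big(|gy|^2\pm|y|^2\big).$$
Since $\nabla P_\pm=\lambda\big((A^\top A\pm I)y+A^\top x\big)$, we have $\nu(P_+)\ge1$ and $\nu(P_-)\ge\lambda\tau/2$.

Both instances of (7) hold together on at least one third of $U$, so $J\ge c\min(1,\lambda\tau)$. For small $J$ this gives $\lambda\tau\le CJ$. Finally, $|\nabla u_2|\le C\lambda$, and hence
$$\eta\|q_1-q_2\circ R\|_1=\int_{\mathbb B}|u_1-u_2\circ R|\le J+C\lambda\tau\le CJ. \qquad∎$$

**Construction of the images.** In the second case of Theorem 4, take $s$ and $t^*$ from Lemma 6 and put $\gamma_j=1$ for all $j$.

In the first case, take instead $m=1$, $s=(1,Q)$, $t^*=(0,\frac12)$ and $\gamma=(1,1/Q)$. Here every nonzero integer relation $v\cdot s=0$ has $\|v\|_1\ge Q+1$. Also, $\|Q\vartheta\|_{\mathbb T}\le Q\|\vartheta\|_{\mathbb T}$ gives
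$$\|\vartheta\|_{\mathbb T}+Q^{-1}\|\tfrac12-Q\vartheta\|_{\mathbb T}\ge\frac1{2Q}.$$

Thus in both cases property (i) of Lemma 6 holds with the stated $D$, and
$$\frac1{m+1}\sum_{j=0}^m\gamma_j\|t_j^*-s_j\vartheta\|_{\mathbb T}\ge\frac1{128Q}\qquad\text{for all }\vartheta. \tag{8}$$

Fix a nonzero smooth function $a$ supported in $(0,1)$ with $0\le a\le1$. For $t\in\mathbb R^{m+1}$, define in polar coordinates
$$q^t=\sum_{j=0}^m\gamma_j\,a\big((m+1)(2r-1)-j\big)\cos(s_j\theta+2\pi t_j).$$
The summands occupy disjoint rings in $1/2<r<1$. Hence $|q^t|\le1$ and
$$|\nabla q^t|\le C\big(m+\max_j\gamma_js_j\big)\le C_0L$$
for an absolute $C_0\ge1$.

Form $u^t$ from $q^t$ by (6) with $\lambda=C_0L$. For an absolute $C_1$, the images $f^t=u^t/C_1$ all lie in $\mathcal F_L$. We take $f_1=f^{t^*}$ and $f_2=f^0$.

**The images are far apart.** The function $q^0$ is even in $\theta$, so its $\mathrm O(2)$-orbit consists of the functions $q^{\vartheta s}$ with $\vartheta\in\mathbb R$. For an integer $n\ge1$ and reals $b,b'$,
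$$\int_0^{2\pi}|\cos(n\theta+2\pi b)-\cos(n\theta+2\pi b')|\,d\theta=8|\sin\pi(b-b')|\ge16\|b-b'\|_{\mathbb T}.$$
Each radial bump has integral at least $c/(m+1)$ against $r\,dr$. By (8), $\|q^{t^*}-q^{\vartheta s}\|_1\ge c/Q$ for all $\vartheta$. Lemma 7 now gives $\int_{\mathbb B}|f_1-f_2\circ g|\ge c_0/Q$ for all $g\in G_2$.

**The images are indistinguishable.** Let $\Sigma$ have degree at most $D$. The image $f^t$ is an affine function of the numbers $e^{\pm2\pi it_j}$. By (1), for each $g$ the last feature map is a trigonometric polynomial in $t$ whose frequencies satisfy $\|v\|_1\le D$.

The coefficients of such a polynomial are fixed linear combinations of finitely many of its values. They are therefore integrable over $G_2$, and
$$\Sigma f^t=\sum_{\|v\|_1\le D}b_v\,e^{2\pi iv\cdot t}$$
for some numbers $b_v$.

We have $f^t\circ R_{2\pi\vartheta}=f^{t+\vartheta s}$, so invariance of $\Sigma$ forces $b_v=0$ unless $v\cdot s=0$. By (i), only $v=0$ remains. Thus $\Sigma f^t$ does not depend on $t$, and $f_1\equiv_Df_2$. ∎

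### Proof of Theorem 5

In this proof, constants may depend on $f,k,k'$ and $j$. Let $H=\Omega^j(f\otimes f)$. Integration by parts in (2), followed by the chain rule, gives
$$T_jf(g)=(\det A)^j\iint k(y)k'(y')\,H(gy,gy')\,dy\,dy'. \tag{9}$$

Let $U$ be a disc containing the supports of $f$, $k$ and $k'$. Let $\mathcal A(g)$ be the area of $U\cap g^{-1}U$. Formulas (2) and (9) together show that
$$|T_jf(g)|\le C\min(1,|\det A|^j)\,\mathcal A(g)^2 .$$

The set $U\cap g^{-1}U$ lies in $U$ and in a strip of width $C/\|A\|$. Hence $\mathcal A(g)\le C/(1+\|A\|)$. Moreover, $\int\mathcal A([x,A])\,dx=|U|^2$. It follows that
$$\int\mathcal A([x,A])^4\,dx\le C(1+\|A\|)^{-3}.$$
The integral in the theorem is therefore at most
$$C\int\frac{\varphi(\det A)}{(1+\|A\|)^3}\,dA,\qquad\text{where }\ \varphi(t)=\min(1,|t|^{2j})\,|t|^{-3-\sigma}.$$
The function $\varphi$ is integrable on $\mathbb R$ for $0\le\sigma\le2j-3$.

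Let $A_1,A_2$ be the columns of $A$. By symmetry, it suffices to integrate over $|A_2|\le|A_1|$. Fix $A_1$. The component of $A_2$ along $A_1$ ranges over an interval of length at most $2|A_1|$. Integrating $\varphi(\det A)$ over the perpendicular component gives at most $\|\varphi\|_1/|A_1|$. The integral is thus bounded by
$$C\int_{\mathbb R^2}(1+|A_1|)^{-3}\,dA_1<\infty.$$

Finally, let $f\ne0$. The Fourier transform of $H$ is a nonzero constant times $(\xi_1\xi_2'-\xi_2\xi_1')^j\hat f(\xi)\hat f(\xi')$, so $H\ne0$. Choose $k,k'$ with $\langle k\otimes k',H\rangle\ne0$. By (9), the continuous function $T_jf$ does not vanish at the identity, so the integral is positive. ∎
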